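\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sS}{\mathcal{S}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}

\title{\bf On the design of autonomous agents that select\\ among data sources with limited randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
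An agent follows one of $S$ data sources at each of $N$ time steps, in order to track a target behavior while collecting a reward. Garrab\'e and Russo found the best deterministic way to choose the sources. We extend their theorem to agents that still follow one source at a time but may spend $B$ nats of randomness on average. For known Markov sources, and under an integrability assumption, a one-parameter family of backward recursions gives a lower bound on the optimal cost for every $B$. The bound is exact at $B=0$, and in general it is matched once the budget is raised by $\ln(S\sqrt N)+O(\ln\ln(4SN))$. In the worst case this increase is necessary, up to the double-logarithmic term. The key step reproduces any mixture of the sources exactly, using little more randomness than the states reveal about the agent's choices.
\end{abstract}

\section{Introduction}
A vehicle that consults several navigation services, or a learner that has several simulators, often has to commit to one source at each step. In \cite{GR} this situation is modeled as an integer optimal control problem, whose cost is a Kullback--Leibler (KL) divergence from a target minus an expected reward. The main result, \cite[Theorem 1]{GR}, is that a backward recursion gives the optimal deterministic choice. In an ordinary Markov decision process nothing is gained by randomizing. Here the cost is strictly convex in the law of the trajectory, and random choices can do strictly better. Two questions follow: \emph{what is the best cost for a given amount of randomness? And how should the agent spend that randomness?} This paper answers both, up to a logarithmic term in the budget whose worst-case size we also determine.

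\paragraph{Related Work.} The crowdsourcing control problem (CCP), in which the sources can be mixed, was introduced and approximately solved in \cite{Russo}. By \cite{GR}, that approximate solution is optimal among deterministic selections. The CCP was later solved exactly in \cite{GLR}, which also allows safety constraints and observes that deterministic selection cannot beat mixing. An agent can of course implement a mixture by sampling a source afresh at every step, but this uses up to $N\ln S$ nats. Thus \cite{GR} and \cite{GLR} cover zero and unlimited randomness, respectively.

Entropy budgets on strategies were studied for repeated games in \cite{NO}. The closest problem in information theory is channel resolvability \cite{HV}, where mutual information gives the asymptotic rate of input randomness needed to approximate an output law. Second-order terms of order $\sqrt N$, for fixed-length seeds without feedback, are studied in \cite{WH}. Resolvability with feedback is studied in \cite{BT}, for memoryless channels and approximately i.i.d.\ outputs. Our simulation result is exact and non-asymptotic, and it needs no stationarity or ergodicity. A bound of the form ``information plus a logarithm'' is known for a different simulation problem, with free shared randomness \cite{LE}.

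We borrow several tools. Directed information is from \cite{Massey}, and its optimization by dynamic programming is standard for channels with feedback \cite{TM}. Partitioning the posterior of a hidden variable so as to match a prescribed input law is the idea of \cite{Horstein,SF}; it was applied to Markov decision processes in \cite{Sokota}. We also use systematic sampling \cite{Madow} and the interval algorithm \cite{HH}.

\paragraph{Contributions.} We keep the cost and the one-source constraint of \cite{GR}, and allow history-dependent random choices with an entropy budget $B$. Under Assumption \ref{asn:int}, we prove the following (Theorem \ref{thm:main}).
\begin{enumerate}
\item[(i)] The optimal cost satisfies $\sC^*(B+\Delta)\le L(B)\le\sC^*(B)$. Here $L$ is given by backward recursions, and $\Delta\le\ln(S\sqrt N)+O(\ln\ln(4SN))$ depends only on $S$ and $N$.
\item[(ii)] The case $B=0$ gives back \cite[Theorem 1]{GR}. At the other end, the optimal CCP behavior is reproduced exactly with a budget that exceeds its directed information by at most $\Delta$.
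\item[(iii)] For all $S\ge2$ and $N\ge1$, some instance requires $\Delta\ge\ln(S\sqrt N)-O(\ln\ln(4SN))$.
\end{enumerate}
A direct use of posterior matching gives an overhead of about $\ln(SN)$. Reaching the optimal $\ln(S\sqrt N)$ takes a different construction, which is the main technical contribution. We also determine how much regret a given budget can remove (Proposition \ref{prop:regret}).

\paragraph{Mathematical Preliminaries.} The state space $\sX$ is a Borel subset of $\mathbb R^d$ or a subset of $\mathbb Z^d$. The word \emph{density} stands for a pdf or a pmf accordingly, and all functions are jointly measurable. We write $1:N$ for $\{1,\dots,N\}$, $x_{1:k}$ for $(x_1,\dots,x_k)$, and $v_+$ for $\max\{v,0\}$. The KL divergence is $\DKL(p\|q)=\int p\ln(p/q)$, and $H$ denotes Shannon entropy. Logarithms are natural, so a fair bit is worth $\ln2$ nats. The letter $c$ denotes absolute constants, whose value may change from line to line.

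\section{The set-up}
The initial state $x_0$ is fixed. The target behavior is $p(x_{1:N})=\prod_{k=1}^Np_k(x_k|x_{k-1})$, and $r_k(x_k)$ is the reward at time $k$. The set of sources is $\sS=1:S$, with $S\ge2$, and source $i$ provides known transition densities $\pi_k^{(i)}(x_k|x_{k-1})$. We let $\sW$ be the probability simplex on $\sS$, and set $\pi_k^\alpha:=\sum_i\alpha^{(i)}\pi_k^{(i)}$ for $\alpha\in\sW$.

In \cite{GR} the divergences of the sources from the target are assumed finite, and all integrals are taken to exist. We make this precise as follows.

\begin{Assumption}\label{asn:int}
The functions defined by $g_N=0$ and
\[
g_{k-1}(x)=\sum_{i\in\sS}\Big(\DKL\big(\pi_k^{(i)}(\cdot|x)\,\|\,p_k(\cdot|x)\big)+\E_{\pi_k^{(i)}(\cdot|x)}\big[|r_k|+g_k\big]\Big)
\]
are finite everywhere.
\end{Assumption}
This holds if the divergences and rewards are bounded. For finite $\sX$ it is Assumption 1 of \cite{GR}. It is in force throughout, and it makes all the costs below finite.

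\begin{Definition}
A \emph{selector} $\sigma$ is a sequence of pmfs $\sigma_k(i_k|i_{1:k-1},x_{0:k-1})$ on $\sS$. At time $k$ the agent draws one source $I_k$ from $\sigma_k$, and then $X_k$ is drawn from $\pi_k^{(I_k)}(\cdot|X_{k-1})$. The \emph{behavior} of $\sigma$ is the density $\pi$ of $X_{1:N}$. Its \emph{weights} are $\alpha_k^{(i)}:=\Prob(I_k=i\,|\,X_{0:k-1})$.
\end{Definition}
The cost of a selector and the randomness that it uses are
\[
\sC\{\sigma\}:=\DKL(\pi\|p)-\sum_{k=1}^N\E[r_k(X_k)],\qquad
\sR\{\sigma\}:=\sum_{k=1}^NH(I_k\,|\,I_{1:k-1},X_{0:k-1}).
\]

\begin{Remark}\label{rem:bits}
The least expected number of fair bits needed to run $\sigma$ lies between $\sR\{\sigma\}/\ln2$ and $\sR\{\sigma\}/\ln2+4$. To see this, let $\ell=\prod_k\sigma_k(I_k|I_{1:k-1},X_{0:k-1})$, so that $\sR\{\sigma\}=\E\ln(1/\ell)$, and let $T$ be the number of bits read. With the states held fixed, all bit sequences that begin with these $T$ bits give the same choices, so $2^{-T}\le\ell$. Conversely, as in \cite{HH}, subdivide $[0,1)$ successively in the proportions $\sigma_k$, and read the binary digits of a uniform point only as needed to locate it. Given the choices and the states, the point is uniform on an interval of length $\ell$. The conditional mean of $T$ is then at most $\sum_{j\ge0}\min\{1,2^{1-j}/\ell\}\le\log_2(1/\ell)+4$.
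\end{Remark}

\section{The control problem and its link with the CCP}
\begin{Problem}\label{prob:main}
Given $B\ge0$, find $\sC^*(B):=\inf\{\sC\{\sigma\}:\ \sR\{\sigma\}\le B\}$.
\end{Problem}
For $B=0$ the choices are deterministic, and this is the integer problem of \cite{GR} with dependence on the whole history allowed. The CCP instead minimizes the same cost over the behaviors $\prod_k\pi_k^{\alpha_k}$ with $\alpha_k=\alpha_k(x_{k-1})\in\sW$.

The two problems are linked by the information that the next state carries about the chosen source,
\[
J_k(\alpha,x):=\sum_{i\in\sS}\alpha^{(i)}\DKL\big(\pi_k^{(i)}(\cdot|x)\,\|\,\pi_k^\alpha(\cdot|x)\big)\in[0,\ln S].
\]
For a selector with weights $\alpha_k$, define
\[
\sA\{\sigma\}:=\sum_{k=1}^N\E\Big[\ln\frac{\pi_k^{(I_k)}(X_k|X_{k-1})}{p_k(X_k|X_{k-1})}-r_k(X_k)\Big],\qquad
\sI\{\sigma\}:=\sum_{k=1}^N\E\big[J_k(\alpha_k,X_{k-1})\big].
\]
The second quantity is the directed information from the choices to the states. The weights determine the behavior, and hence also $\sC$ and $\sI$. We will use the likelihood ratios
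\[
\lambda_k^{(i)}:=\frac{\pi_k^{(i)}(X_k|X_{k-1})}{\pi_k^{\alpha_k}(X_k|X_{k-1})}.
\]
Given $X_{0:k-1}$, the state $X_k$ has density $\pi_k^{\alpha_k}$. Therefore
\begin{equation}\label{eq:lambda}
\sum_i\alpha_k^{(i)}\lambda_k^{(i)}=1,\qquad \E[\lambda_k^{(i)}\,|\,X_{0:k-1}]=1\quad\text{whenever }\alpha_k^{(i)}>0.
\end{equation}

\begin{Lemma}\label{lem:id}
Every selector satisfies $\sC\{\sigma\}=\sA\{\sigma\}-\sI\{\sigma\}$ and $\sR\{\sigma\}=\sI\{\sigma\}+H(I_{1:N}|X_{1:N})$.
\end{Lemma}
\begin{proof}
We have $\pi=\prod_k\pi_k^{\alpha_k}$ and $\sI\{\sigma\}=\sum_k\E\ln\lambda_k^{(I_k)}$, which gives the first identity. The joint density of choices and states equals both $\prod_k\sigma_k\pi_k^{(i_k)}$ and $\pi(x_{1:N})\Prob(i_{1:N}|x_{1:N})$. Taking logarithms and expectations in the resulting equality $\Prob(I_{1:N}|X_{1:N})=\prod_k\sigma_k\lambda_k^{(I_k)}$ gives the second.
\end{proof}

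For $\mu\in[0,1]$, consider the backward recursion that starts from $V_N^\mu=0$ and continues with
\begin{equation}\label{eq:rec}
\begin{split}
a_k^{(i)}(x)&:=\DKL\big(\pi_k^{(i)}(\cdot|x)\,\|\,p_k(\cdot|x)\big)-\E_{\pi_k^{(i)}(\cdot|x)}\big[r_k-V_k^\mu\big],\\
V_{k-1}^\mu(x)&:=\min_{\alpha\in\sW}\Big\{\sum_{i\in\sS}\alpha^{(i)}a_k^{(i)}(x)-\mu J_k(\alpha,x)\Big\}.
\end{split}
\end{equation}
Mutual information is concave and continuous in the input pmf. Hence each minimization is convex, and it has a minimizer that is measurable in $x$, by the measurable maximum theorem \cite[Theorem 18.19]{AB}. By induction, $|V_k^\mu|\le g_k+(N-k)\ln S$.

We write $V(\mu):=V_0^\mu(x_0)$, and let $\sigma^\mu$ be the selector that samples $I_k$ afresh from this minimizer at $x=X_{k-1}$. For $\mu=0$ the objective is linear and we take a vertex as the minimizer. Then $\sigma^0$ is the deterministic rule of \cite{GR}. For $\mu=1$, \eqref{eq:rec} is the recursion of \cite{GLR} without safety constraints.

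\begin{Lemma}\label{lem:dp}
For each $\mu\in[0,1]$, $V(\mu)=\min_\sigma(\sA\{\sigma\}-\mu\sI\{\sigma\})$, and $\sigma^\mu$ attains the minimum. In particular, $V$ is nonincreasing and $(N\ln S)$-Lipschitz, and $V(1)$ is the optimal cost of the CCP.
\end{Lemma}
\begin{proof}
The weights of any selector are feasible in \eqref{eq:rec}. Therefore
\[
\E V_{k-1}^\mu(X_{k-1})\le\E\Big[\ln\frac{\pi_k^{(I_k)}(X_k|X_{k-1})}{p_k(X_k|X_{k-1})}-r_k(X_k)-\mu J_k(\alpha_k,X_{k-1})\Big]+\E V_k^\mu(X_k),
\]
with equality for $\sigma^\mu$. Sum over $k$. The remaining claims follow from $0\le\sI\le N\ln S$ and Lemma \ref{lem:id}.
\end{proof}

\section{Finding a solution to Problem \ref{prob:main}}
By Lemma \ref{lem:id}, randomness that does not show in the states is wasted, and the waste is $H(I_{1:N}|X_{1:N})$. Fresh sampling can waste an amount linear in $N$. The next lemma shows that a logarithmic amount is always enough. From now on, $\rho:=\ln(4SN)>2$.

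\begin{Lemma}\label{lem:sim}
There is an absolute constant $c_*$ with the following property. For every selector $\sigma$ there is a selector $\hat\sigma$ with the same weights, and hence the same behavior and cost, such that $\sR\{\hat\sigma\}\le\sI\{\sigma\}+\Delta_0$, where
\begin{equation}\label{eq:delta}
\Delta_0:=\min\Big\{\ln\big(1+N(S-1)\big),\ \ln(S\sqrt N)+3\ln\rho+c_*\Big\}.
\end{equation}
\end{Lemma}
\begin{proof}
The agent keeps a finite list of \emph{atoms}, with positive masses that sum to one. The list is a function of the past states. The agent privately occupies one atom, and we maintain the invariant that the mass of each atom is the probability that it is occupied, given the past states.

An atom may be cut into pieces at any time. If it is occupied, the agent moves to one of the pieces with probability proportional to its mass. This preserves the invariant. At time $k$ the agent does the following:
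\begin{enumerate}
\item it cuts some atoms and assigns each atom to a source, so that source $i$ receives total mass $\alpha_k^{(i)}$;
\item it follows the source to which its own atom is assigned;
\item it observes $X_k$, multiplies the mass of each atom assigned to source $i$ by $\lambda_k^{(i)}$, and deletes atoms of mass zero.
\end{enumerate}
The first two items give $\Prob(I_k=i|X_{0:k-1})=\alpha_k^{(i)}$. The third is Bayes' rule, so it preserves the invariant. Thus the conditional laws of $I_k$ given $(I_{1:k-1},X_{0:k-1})$ form a selector $\hat\sigma$ with the weights of $\sigma$.

Atoms are never merged. Hence, given the states, the final occupied atom determines all the choices, and Lemma \ref{lem:id} yields
\begin{equation}\label{eq:waste}
\sR\{\hat\sigma\}\le\sI\{\sigma\}+\E[H_N],
\end{equation}
where $H_N$ is the entropy of the final list of masses.

For the first bound in \eqref{eq:delta}, start with a single atom. At each step, lay the atoms along $[0,1)$ and cut at the $S-1$ partial sums of the weights. At most $1+N(S-1)$ atoms result, so $H_N\le\ln(1+N(S-1))$. The Appendix gives a cutting rule that achieves the second bound.
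\end{proof}

We can now state the main result. Define
\begin{equation}\label{eq:L}
L(B):=\max_{\mu\in[0,1]}\big\{V(\mu)-(1-\mu)B\big\},\qquad \Delta:=\Delta_0+\ln2.
\end{equation}

\begin{Theorem}\label{thm:main}
Let Assumption \ref{asn:int} hold. Then:
\begin{enumerate}
\item[(i)] for every $B\ge0$,
\[
\sC^*(B+\Delta)\le L(B)\le\sC^*(B)\le L(B)+\min\{B,\Delta\};
\]
\item[(ii)] $\sC^*(0)=V(0)$, and $\sigma^0$ attains it. If $B\ge\sI\{\sigma^1\}+\Delta_0$, then $\sC^*(B)=V(1)$, and this is attained by a selector whose behavior is exactly the optimal CCP behavior of $\sigma^1$;
\item[(iii)] for all $S\ge2$ and $N\ge1$, there are an instance with $S$ states and zero rewards, and a budget $B$, such that
\[
\sC^*(B')>L(B)\quad\text{whenever}\quad 0\le B'<B+\ln(S\sqrt N)-\ln\rho-5.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
{\bf Step 1} proves the lower bound and part (ii). {\bf Step 2} completes part (i), and {\bf Step 3} proves part (iii).

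\medskip\noindent{\bf Step 1.} Suppose that $\sR\{\sigma\}\le B$. Then $\sI\{\sigma\}\le B$ by Lemma \ref{lem:id}. By Lemma \ref{lem:dp}, for each $\mu\in[0,1]$,
\[
\sC\{\sigma\}=\sA\{\sigma\}-\mu\sI\{\sigma\}-(1-\mu)\sI\{\sigma\}\ge V(\mu)-(1-\mu)B.
\]
Hence $\sC^*(B)\ge L(B)$. Since $\sR\{\sigma^0\}=0$ and $\sC\{\sigma^0\}=V(0)=L(0)$, the first claim in (ii) follows. The second follows from $L(B)\ge V(1)$ and from Lemma \ref{lem:sim} applied to $\sigma^1$.

\medskip\noindent{\bf Step 2.} Let $\mu^*$ be a maximizer in \eqref{eq:L}. For any $\mu\in[0,1]$, this choice and Lemma \ref{lem:dp} give
\[
V(\mu)+(\mu-\mu^*)B\le V(\mu^*)\le V(\mu)+(\mu-\mu^*)\sI\{\sigma^\mu\}.
\]
Thus $\sI\{\sigma^\mu\}\le B$ for $\mu<\mu^*$, and $\sI\{\sigma^\mu\}\ge B$ for $\mu>\mu^*$. Take a small $\varepsilon>0$ and put $\eta=2\varepsilon N\ln S$. Let $\sigma^-=\sigma^{\mu^*-\varepsilon}$ if $\mu^*>0$, and $\sigma^-=\sigma^0$ otherwise. If $\mu^*<1$, let $\sigma^+=\sigma^{\mu^*+\varepsilon}$. Since $V$ is Lipschitz, the selectors so defined satisfy
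\[
\sI\{\sigma^-\}\le B\le\sI\{\sigma^+\},\qquad \sA\{\sigma^\pm\}-\mu^*\sI\{\sigma^\pm\}\le V(\mu^*)+\eta.
\]
We claim that some selector $\sigma$ satisfies
\begin{equation}\label{eq:mix}
\sC\{\sigma\}\le L(B)+\eta,\qquad \sI\{\sigma\}\le B+\ln2.
\end{equation}
If $\mu^*=1$, take $\sigma=\sigma^-$. Otherwise, let $\sigma$ follow either $\sigma^-$ or $\sigma^+$ according to one initial coin toss, with the bias chosen so that the average of $\sI\{\sigma^\pm\}$ is $B$. Let $\bar A$ and $\bar C$ be the corresponding averages of $\sA\{\sigma^\pm\}$ and $\sC\{\sigma^\pm\}$. Then
\[
\bar C=\bar A-B=(\bar A-\mu^*B)-(1-\mu^*)B\le L(B)+\eta.
\]
The difference $\bar C-\sC\{\sigma\}$ is the mutual information between the coin and $X_{1:N}$, so it lies in $[0,\ln2]$. Also $\sA\{\sigma\}=\bar A$, and therefore $\sI\{\sigma\}=\bar A-\sC\{\sigma\}\le B+\ln2$. This proves \eqref{eq:mix}.

Applying Lemma \ref{lem:sim} to $\sigma$ and letting $\varepsilon\to0$ gives $\sC^*(B+\Delta)\le L(B)$. The function $L$ is $1$-Lipschitz, so $\sC^*(B)\le L(B-\Delta)\le L(B)+\Delta$ when $B\ge\Delta$. Finally, $\sC^*(B)\le V(0)\le L(B)+B$ for every $B$.

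\medskip\noindent{\bf Step 3.} Let $q=S-1$ and $\sX=0:q$. The sources and the target depend neither on time nor on the current state. For $i,j\in1:q$, set
\[
\pi^{(i)}(0)=0,\quad \pi^{(i)}(j)=\frac{1+\mathbf 1\{i=j\}}{q+1},\qquad \pi^{(S)}(0)=\frac12,\quad \pi^{(S)}(j)=\frac1{2q}.
\]
These $S$ pmfs are linearly independent. Put
\[
b=\min\Big\{1-\frac1\rho,\ \sqrt{\frac{8\ln\rho}{N}}\Big\},\qquad \alpha=\Big(\frac bq,\dots,\frac bq,1-b\Big).
\]
The target is $p_k=\pi^\alpha$, that is, $p_k(0)=(1-b)/2$ and $p_k(j)=(1+b)/(2q)$. Let $B=NJ_1(\alpha,x_0)$. Independent sampling from $\alpha$ has $\sC=0$ and $\sA=\sI=B$. By Lemma \ref{lem:dp}, $V(\mu)\le(1-\mu)B$. Costs are nonnegative here, so $V(1)=0$ and $L(B)=0$.

Since $\sX$ is finite and $p$ has full support, the set of selectors is compact and $\sC,\sR$ are continuous on it. The infimum in Problem \ref{prob:main} is therefore attained. It suffices to show that every selector of cost zero has $\sR\ge B+\ln(S\sqrt N)-\ln\rho-5$.

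Under such a selector the states are i.i.d.\ with pmf $\pi^\alpha$. By linear independence all its weights equal $\alpha$, so $\sR=B+H(I_{1:N}|X_{1:N})$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\Prob(i_{1:k}|X_{1:k})=\Prob(i_{1:k}|X_{1:k-1})\,\lambda_k^{(i_k)}\le\min\big\{\Prob(i_{1:k-1}|X_{1:k-1}),\,\alpha^{(i_k)}\big\}\,\lambda_k^{(i_k)}.
\end{equation}
For $i\le q$ we have $\lambda_k^{(i)}\le4$. Consider a sequence $i_{1:N}\ne(S,\dots,S)$, and apply \eqref{eq:bayes} from its last entry different from $S$. This gives
\[
\Prob(i_{1:N}|X_{1:N})\le\frac{4b}{q}\,Z,\qquad Z:=\max_{j\in1:N}\prod_{k=j+1}^N\lambda_k^{(S)}\ge1.
\]
The factors are i.i.d.\ with mean one. Read backward from $N$, the products form a nonnegative martingale that starts at one. The maximal inequality gives $\Prob(Z\ge v)\le1/v$, so $\E\ln Z\le1$.

The remaining sequence $(S,\dots,S)$ has probability at most $1-b$. By \eqref{eq:bayes}, its probability is also at most
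\[
\E\min\Big\{1,\prod_k\lambda_k^{(S)}\Big\}\le\Big(\E\sqrt{\lambda_1^{(S)}}\Big)^N=\Big(\frac{\sqrt{1-b}+\sqrt{1+b}}2\Big)^N\le e^{-Nb^2/8}.
\]
By the choice of $b$, one of these two bounds equals $1/\rho$. Hence
\[
H(I_{1:N}|X_{1:N})\ge\Big(1-\frac1\rho\Big)\Big(\ln\frac q{4b}\Big)_+-1.
\]
Now $q/(4b)\ge S\sqrt N/(8\sqrt{8\ln\rho})$ and $\ln(S\sqrt N)\le\rho$. The right-hand side is therefore at least
\[
\ln(S\sqrt N)-\ln\big(8\sqrt{8\ln\rho}\big)-2\ \ge\ \ln(S\sqrt N)-\ln\rho-5.\qedhere
\]
\end{proof}

\begin{Remark}
By parts (i) and (iii), the smallest shift $\Delta$ for which $\sC^*(B+\Delta)\le L(B)$ holds for all instances and budgets is $\ln S+\frac12\ln N+O(\ln\ln(4SN))$. This optimality concerns the shift in the budget. We do not claim that the additive cost bound at the right end of (i) has the best constant.
\end{Remark}

\section{Regret analysis}
In \cite{GR}, the regret is the cost of the agent minus that of an oracle which may use any behavior. The oracle does not depend on $B$. Hence, compared with the rule of \cite{GR}, a budget $B$ reduces the least regret by $V(0)-\sC^*(B)$. For fixed sources, we now find how large this reduction can be.

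Let $K:=\max_\sigma\sI\{\sigma\}\le N\ln S$. This number depends only on the sources and on $x_0$. The value $-K$ is obtained by running \eqref{eq:rec} with $\mu=1$, after deleting the divergence and the reward from $a_k^{(i)}$.

\begin{Proposition}\label{prop:regret}
For every target and reward satisfying Assumption \ref{asn:int}, $V(0)-\sC^*(B)\le\min\{B,K\}$. Suppose that $\sX$ is finite and that, for all $k$ and $x$, the pmfs $\pi_k^{(i)}(\cdot|x)$, $i\in\sS$, are linearly independent. Then some target and reward give $V(0)-\sC^*(B)\ge\min\{B-\Delta,K\}$ for all $B\ge0$.
\end{Proposition}
\begin{proof}
A feasible selector has $\sA\ge V(0)$ and $\sI\le\min\{B,K\}$. Since $\sC=\sA-\sI$, the first claim follows.

For the second, fix $k$ and $x$. By linear independence, there is a function $f:\sX\to\mathbb R$ whose mean under $\pi_k^{(i)}(\cdot|x)$ equals $-H(\pi_k^{(i)}(\cdot|x))$ for every $i$. Put $\zeta_k(x)=\ln\sum_ye^{f(y)}$ and $p_k(y|x)=e^{f(y)-\zeta_k(x)}$. Every source then has divergence $\zeta_k(x)$ from $p_k(\cdot|x)$. Choose $r_k=\zeta_{k+1}$ for $k<N$, and $r_N=0$. With this choice $\sA\{\sigma\}=\zeta_1(x_0)$ for all $\sigma$. Therefore $V(\mu)=V(0)-\mu K$ and $L(B)=V(0)-\min\{B,K\}$. The claim follows from Theorem \ref{thm:main}(i) if $B\ge\Delta$, and is trivial otherwise.
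\end{proof}

\section{Numerical Example}
A car passes $N=1000$ forks, and its state records the last turn. It has two navigation services, which send it left with probabilities $0.55$ and $0.45$. The target makes independent fair turns, so as to spread traffic evenly, and the reward is zero. Each service has divergence
\[
\kappa=0.55\ln1.1+0.45\ln0.9\approx0.005008
\]
from the target, and $J_k(\alpha,x)=\kappa-\DKL(\pi_k^\alpha\|p_k)$. It follows that $V(\mu)=(1-\mu)N\kappa$ and $L(B)=(N\kappa-B)_+$. The values below are computed from these formulas.

\begin{center}
\begin{tabular}{lcc}
\hline
Selector & Cost & Randomness $\sR/\ln2$ (bits)\\
\hline
Deterministic rule of \cite{GR} & $5.008$ & $0$\\
Fresh sampling from the optimal CCP weights & $0$ & $1000$\\
Lemma \ref{lem:sim}, first cutting rule & $0$ & at most $17.2$\\
Any selector of cost zero & $0$ & at least $7.2$\\
\hline
\end{tabular}
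\end{center}

The third row is $(N\kappa+\ln1001)/\ln2$. By Remark \ref{rem:bits}, the car can match the target exactly with fewer than $22$ coin tosses on average. Remembering past choices is essential for this. A selector of cost zero must have all weights equal to $(\frac12,\frac12)$, so if $\sigma_k$ depends only on the past states it uses the full $1000$ bits.

\section{Conclusions}
We extended the optimal source selection theorem of \cite{GR} from deterministic agents to agents with any budget of expected randomness. A family of convex backward recursions, whose endpoints are those of \cite{GR} and \cite{GLR}, gives the optimal cost up to a shift in the budget. The worst-case shift is $\ln(S\sqrt N)$, up to a double-logarithmic term. We have not determined whether that term is needed, and we have not treated the safety constraints of \cite{GLR}.

\appendix
\section*{Appendix}
\paragraph{Proof of the second bound in Lemma \ref{lem:sim}.} The idea is to assign most atoms whole, and to make the exact cuts only inside a small reserve. We show that the other atoms stay few in a suitable sense ({\bf Step 1}), and that the reserve grows no faster than a reflected random walk ({\bf Step 2}). The entropy bound then follows ({\bf Step 3}).

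Put
\[
s:=\frac1{2\rho}<\frac14,\qquad n:=\lceil S\sqrt N\rho^2\rceil\ge4S.
\]
The \emph{size} of an atom is $n$ times its mass, so the sizes sum to $n$. Each atom is labeled \emph{main} or \emph{reserve}. We start with $n$ main atoms of size $1$. Given numbers $U_1,\dots,U_N\in[0,1)$, round $k$ proceeds as follows. We drop the index $k$ from $\alpha_k$ and $\lambda_k$.
\begin{enumerate}
\item[(a)] While the reserve has total size less than $2S$, move a largest main atom to the reserve. Let $M\le n-2S$ be the total size of the main atoms that remain.
\item[(b)] If $M=0$, set $t=0$ and $M_i=0$ for all $i$. Otherwise, choose $t$ so that the numbers $m_i:=(t\alpha^{(i)}-2)_+$ sum to $M$. Lay the main atoms as consecutive arcs around a circle of length $M$. Divide the same circle into half-open arcs of lengths $m_1,\dots,m_S$, and rotate this division by $MU_k$. Assign each main atom to the source whose arc contains the atom's initial point. Let $M_i$ be the total size assigned to source $i$.
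\item[(c)] Put $e_i:=t\alpha^{(i)}-M_i$. Lay the reserve atoms along a line and cut it into $2S$ segments. Source $i$ receives a \emph{correction} segment of length $e_i$ and a \emph{proportional} segment of length $(n-t)\alpha^{(i)}$.
\item[(d)] After observing $X_k$, multiply the sizes by the likelihood ratios and delete atoms of size zero. Then cut every atom of size $z\ge1$ into $\lfloor z\rfloor$ equal pieces, and label these pieces main.
\end{enumerate}

We first check that the rule is feasible. By (d), all sizes are below $2$ during (a)--(c). In (b) we have $M\le t\le M+2S\le n$. Moreover $M_i\le m_i+2$, and $M_i=0$ if $m_i=0$. Hence
\[
e_i\ge0,\qquad \sum_ie_i=t-M\le2S.
\]
The segments in (c) have total length $n-M$, which is the size of the reserve. Source $i$ receives $M_i+e_i+(n-t)\alpha^{(i)}=n\alpha^{(i)}$, as required.

A round creates at most $2S+n$ atoms, so there are never more than $Q:=3Nn$ atoms. Since $\ln n\le\rho+2\ln\rho\le2\rho$,
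\begin{equation}\label{eq:Q}
\ln Q\le3\rho,\qquad Q^s\le e^{3/2}.
\end{equation}

Every fixed value of $U_{1:N}$ gives a selector with the prescribed weights, so the law of $X_{1:N}$ does not depend on that value. For the analysis, we take the $U_k$ independent and uniform, and independent of the states. We will bound $\E[H_N]$ on average over $U_{1:N}$. Some fixed value then obeys the same bound, so the rotations cost the agent no randomness. Let $\sF_k$ be the $\sigma$-algebra generated by $X_{0:k}$ and $U_{1:k}$.

\medskip\noindent{\bf Step 1.} Let $P_k$ be the sum of $z^s$ over the sizes $z$ of the main atoms at the end of round $k$. We prove that
\begin{equation}\label{eq:P}
\E P_k\le c\rho n,\qquad k\in0:N.
\end{equation}
Define $\chi(z):=(1-z)_+^2$ and $\psi(z):=z^s\chi(z)$. For $0<z<2$ and $\lambda\ge0$, write
\[
\psi(z\lambda)=\psi(z)\lambda^s+z\,\tau_z(\lambda),\qquad \tau_z(\lambda):=(z\lambda)^s\,\frac{\chi(z\lambda)-\chi(z)}z.
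\]
Then $\tau_z(1)=0$ and $\tau_z'(1)=z^s\chi'(z)\in[-2,0]$. There is an absolute constant $c_0$ such that
\begin{equation}\label{eq:taylor}
e^{\tau_z(\lambda)}\le1+\tau_z'(1)(\lambda-1)+c_0(\sqrt\lambda-1)^2.
\end{equation}
To verify this, first let $\lambda\in[\frac14,4]$. The fraction in $\tau_z$ vanishes at $\lambda=1$, and its derivative is bounded by $2$ and is $4$-Lipschitz. The factor $(z\lambda)^s$ and its first two derivatives are bounded by absolute constants. So \eqref{eq:taylor} follows from Taylor's theorem and $(\lambda-1)^2\le9(\sqrt\lambda-1)^2$. For the other values of $\lambda$, it follows from $\tau_z\le3$ and $(\sqrt\lambda-1)^2\ge(1+\lambda)/5$.

Let $\Psi_k$ be the sum of $\psi$ over the main atoms at the end of round $k$, and put $Y_k:=\Psi_k+\rho n$. Note that $\Psi_0=0$. Let $\Psi\le\Psi_{k-1}$ be the same sum just after (a) in round $k$, and put $Y:=\Psi+\rho n$.

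For a main atom $w$ of size $z_w$, let $\Lambda_w$ be the likelihood ratio of the source assigned to it in (b). Given $\sF_{k-1}$, this source is $i$ with probability $m_i/M$, independently of $X_k$. Hence all the $\Lambda_w$ have the same conditional law, and by \eqref{eq:lambda} this law has mean one. Set
\[
h:=\E\big[(\sqrt{\Lambda_w}-1)^2\,\big|\,\sF_{k-1}\big]=2-2\,\E\big[\sqrt{\Lambda_w}\,\big|\,\sF_{k-1}\big]\le2,
\]
with $h=0$ if there are no main atoms.

Since $\psi$ vanishes on $[1,\infty)$, the cutting and relabeling in (d) do not change the sum of $\psi$. Therefore
\[
Y_k=\sum_w\psi(z_w)\,\Lambda_w^s+\sum_w\rho z_w\Big(1+\frac{\tau_{z_w}(\Lambda_w)}\rho\Big)+\rho(n-M).
\]
The coefficients $\psi(z_w)$, $\rho z_w$ and $\rho(n-M)$ are nonnegative and sum to $Y$. Apply Jensen's inequality to $v\mapsto v_+^\rho$, using $s\rho=\frac12$ and $(1+v/\rho)_+^\rho\le e^v$. This gives
\[
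\Big(\frac{Y_k}Y\Big)^\rho\le\frac1Y\Big(\sum_w\psi(z_w)\sqrt{\Lambda_w}+\sum_w\rho z_w\,e^{\tau_{z_w}(\Lambda_w)}+\rho(n-M)\Big).
\]
By \eqref{eq:taylor},
\[
\E\big[Y_k^\rho\,\big|\,\sF_{k-1}\big]\le Y^\rho\Big(1+\frac hY\Big(c_0\rho n-\frac\Psi2\Big)\Big).
\]
If $\Psi\ge2c_0\rho n$, the factor multiplying $Y^\rho$ is at most $1$. Otherwise that factor is at most $1+2c_0$, and $Y\le(1+2c_0)\rho n$. In both cases,
\[
\E\big[Y_k^\rho\,\big|\,\sF_{k-1}\big]\le Y_{k-1}^\rho+2c_0\big((1+2c_0)\rho n\big)^\rho.
\]
Summing gives $\E Y_k^\rho\le(1+2c_0N)((1+2c_0)\rho n)^\rho$. Since $N^{1/\rho}\le e$, we obtain $\E\Psi_k\le(\E Y_k^\rho)^{1/\rho}\le c\rho n$. Finally, $z^s\le4\psi(z)$ for $z\le\frac12$, and $z^s\le2z$ for $z\ge\frac12$. Hence $P_k\le4\Psi_k+2n$, which proves \eqref{eq:P}.

\medskip\noindent{\bf Step 2.} Let $D_k$ be the total size of the reserve at the end of round $k$. We prove that
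\begin{equation}\label{eq:D}
\E D_N\le cn/\rho.
\end{equation}
Let $\mathcal B_k$ be the set of reserve atoms just after (c). For $w\in\mathcal B_k$, let $z_w$ be its size and $\Lambda_w$ the likelihood ratio of its source. Given $(\sF_{k-1},U_k)$, this ratio has mean one. Put $h_w:=\E[(\sqrt{\Lambda_w}-1)^2\,|\,\sF_{k-1},U_k]$.

Let $G$ be the sum of $z^s$ over the reserve. We follow $G$ through round $k$.
\begin{itemize}
\item If (a) moves any atoms, their total size is at most $2S+2\le3S$, and the main atoms had total size at least $n/2$ beforehand. The largest atoms are moved, and $z^s/z$ decreases in $z$. So $G$ increases by at most $6SP_{k-1}/n$.
\item Each cut in (c) divides an atom of size below $2$, and so increases $G$ by at most $1$. There are fewer than $2S$ cuts.
\item In (d), Jensen's inequality gives $\E[\Lambda_w^s\,|\,\sF_{k-1},U_k]\le(1-h_w/2)^{2s}\le1-sh_w$. Relabeling can only decrease $G$.
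\end{itemize}
Since $G$ starts at zero and stays nonnegative, these facts and \eqref{eq:P} give
\begin{equation}\label{eq:life}
\sum_{k=1}^N\E\sum_{w\in\mathcal B_k}z_w^sh_w\le\frac Ns\,(2S+cS\rho)\le cSN\rho^2.
\end{equation}

Let $\mathcal E_k\subseteq\mathcal B_k$ consist of the atoms in the correction segments, and define
\[
\xi_k:=\sum_{w\in\mathcal E_k}\big(\min\{z_w\Lambda_w,2\}-z_w\big),\qquad\text{so that}\qquad\E[\xi_k\,|\,\sF_{k-1},U_k]\le0.
\]
By the first identity in \eqref{eq:lambda}, the proportional segments still have total size $n-t$ after multiplication. An atom stays in the reserve only if its new size is below $1$. Therefore
\begin{equation}\label{eq:walk}
D_k\le(n-M)+\xi_k\le\max\{D_{k-1},3S\}+\xi_k.
\end{equation}
For $z\le2$, factoring a difference of squares gives $|\min\{z\lambda,2\}-z|\le2\sqrt{2z}\,|\sqrt\lambda-1|$. By the Cauchy--Schwarz inequality,
\[
\xi_k^2\le8\Big(\sum_{w\in\mathcal E_k}z_w^{1-s}\Big)\Big(\sum_{w\in\mathcal E_k}z_w^s(\sqrt{\Lambda_w}-1)^2\Big).
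\]
The atoms in $\mathcal E_k$ have total size at most $2S$. By H\"older's inequality and \eqref{eq:Q}, the first sum is at most $(2S)^{1-s}Q^s\le cS$. With \eqref{eq:life}, this gives $\sum_k\E\xi_k^2\le cS^2N\rho^2$.

Now let $d_k:=(D_k-3S)_+$, so that $d_0=0$. By \eqref{eq:walk}, $d_k\le(d_{k-1}+\xi_k)_+$. Since $d_{k-1}\ge0$ and $\xi_k$ has nonpositive conditional mean, $\E d_k^2\le\E d_{k-1}^2+\E\xi_k^2$. Hence $\E D_N\le3S+cS\sqrt N\rho\le cn/\rho$, which is \eqref{eq:D}.

\medskip\noindent{\bf Step 3.} In terms of the final sizes,
\[
H_N=\ln n+\sum_{\rm main}\frac zn\ln\frac1z+\sum_{\rm reserve}\frac zn\ln\frac1z.
\]
For the main atoms, apply Jensen's inequality to the logarithm, giving weight $z/n$ to the value $z^{s-1}$ and the remaining weight $D_N/n$ to the value $1$. This yields
\[
(1-s)\sum_{\rm main}\frac zn\ln\frac1z\le\ln\Big(1+\frac{P_N}n\Big).
\]
By \eqref{eq:P}, the sum over main atoms has expectation at most $(1-s)^{-1}\ln(1+c\rho)\le\ln\rho+c$.

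There are at most $Q$ reserve atoms. By concavity, their sum is at most $(D_N/n)\ln(Q/D_N)\le(D_N/n)\ln Q+1$. By \eqref{eq:Q} and \eqref{eq:D}, its expectation is at most $c$. Altogether,
\[
\E[H_N]\le\ln n+\ln\rho+c\le\ln(S\sqrt N)+3\ln\rho+c_*.
\]
Fix a value of $U_{1:N}$ for which this bound holds. Then \eqref{eq:waste} completes the proof. \qed

\end{document}
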